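# The Merging Number and Weak Mixability of Uncountable Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many experts can be merged with regret $o(n)$. The outcome space is finite, the game satisfies the usual compactness and regularity conditions, the pool is a known set of prediction strategies, and regret bounds may depend on the expert. For all non-trivial convex games, bounded or not, the least size of a pool that cannot be merged is one and the same cardinal $\mathfrak w$. Smaller pools can be merged with regret $O(\sqrt n\,\log\cdots\log n)$ in bounded convex games and $O(\log\cdots\log n)$ in mixable games. Against some pool of size $\mathfrak w$, no strategy has a better worst-case regret rate than a constant prediction. Consequently ZFC, if consistent, cannot decide whether every pool of $\aleph_1$ experts can be merged, even for binary sequences under the square loss. For Borel and analytic pools in convex games, a necessary and sufficient condition for Hannan consistency is also given.

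## Contents

1. Introduction
2. Preliminaries
3. The Merging Number
4. Proof: "Only If" Part
5. Proof: "If" Part
6. Proof: Independence
7. Proof: Analytic Pools
8. Definability Issues

## 1 Introduction

A learner observes outcomes $\omega_1,\omega_2,\ldots$ from a finite set and has to predict each of them in advance. A game specifies the available predictions and their losses. The learner is compared with a pool of experts, each of which is a function from histories to predictions. We want its regret, i.e., the excess of its cumulative loss over that of an expert, to be $o(n)$ after $n$ trials for every expert in the pool.

For finite pools the problem is well understood. In mixable games the Aggregating Algorithm (AA) of [Vov90] keeps the regret bounded. Kalnishkan and Vyugin [KV03, KV08] showed that regret $o(n)$ is attainable exactly in the convex games, and that in bounded convex games their Weak Aggregating Algorithm (WAA) attains $O(\sqrt n)$. Both algorithms extend to countable pools if the constants may depend on the expert. Larger pools are usually handled through a countable dense subset, as in [Vov06]. On the other hand, nobody can compete with all strategies at once. So convexity stops being sufficient at some size of the pool, and we ask where.

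The main result, Theorem 1 in Sect. 3, says that the threshold is the same for all non-trivial convex games. It is a cardinal $\mathfrak w$ with a short combinatorial definition that does not mention prediction.

The transition at $\mathfrak w$ is abrupt. In Sect. 4 we construct a pool of size $\mathfrak w$ against which learning is useless: the optimal worst-case regret rate is attained by repeating one prediction forever. In Sect. 5 we show that, for smaller pools, the bounds of the AA in mixable games and of the WAA in bounded convex games survive up to an iterated logarithm. Thus if every pool of a given size allows some advantage over the best constant prediction in one such game, then every pool of that size can be merged in all of them.

Sect. 6 shows that ZFC does not decide whether all pools of $\aleph_1$ experts can be merged, even when the size of the continuum is fixed. Borel and analytic pools behave better. Theorem 2 says that such a pool can be merged in a convex game if and only if, for every stochastic source, almost surely no expert beats the generalized entropy of the source.

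Independence results are known for other learning models. The first concerns the problem of estimating the maximum [BHM⁺19], and later ones concern bandit learning [HY23] and learning from positive examples [BMM26]. Arbitrary pools of strategies were studied for the logarithmic loss in [Rya16]. Expert-dependent bounds were characterized in [Lu24] for binary classification with adversarial side information; our experts see only past outcomes. Theorem 2 is an infinite-horizon, expert-dependent counterpart of the duality in [AABR09].

Several of our tools are borrowed. The cardinal $\mathfrak w$ is a localization number of the kind studied in [Bar84, GS93, BM14]. Sect. 4 uses random codes for list recovery (cf. [GI01]). Infinite-horizon minimax theorems were applied to the testing of forecasts in [Shm08] and [VS10]. Sect. 7 combines the use of determinacy in [Shm08] with the unfolding method of descriptive set theory [Kec95].

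## 2 Preliminaries

### 2.1 Games

A *game* consists of a finite outcome space $\Omega$ with $m\ge2$ elements, a compact prediction space $\Gamma$, and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. We identify a prediction $\gamma$ with its vector of losses and write $\gamma(\omega)$ for $\lambda(\omega,\gamma)$. Thus $\Gamma$ is a non-empty compact subset of $[0,+\infty]^\Omega$. Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate.

A prediction is *finite* if all its coordinates are finite. Throughout the paper we make the regularity assumption that finite predictions are dense in $\Gamma$.

The set of *superpredictions* is the compact set
$$S=\{s\in[0,+\infty]^\Omega\mid s\ge\gamma\text{ for some }\gamma\in\Gamma\}.$$
The game is *convex* if $S\cap\mathbb R^\Omega$ is convex, and *bounded* if all predictions are finite. It is *mixable* if $\{e^{-\eta s}\mid s\in S\}$ is convex for some $\eta>0$. Mixable games are convex by Jensen's inequality. Put
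$$b(\omega)=\min_{\gamma\in\Gamma}\gamma(\omega),\qquad \rho=\min_{\gamma\in\Gamma}\max_{\omega\in\Omega}\bigl(\gamma(\omega)-b(\omega)\bigr).\tag{1}$$
The game is *trivial* if $\rho=0$, i.e., if one prediction is best for all outcomes. The binary square-loss, absolute-loss and logarithmic games are convex, with $\rho$ equal to $1/4$, $1/2$ and $\log 2$, respectively.

An *$\varepsilon$-net* is a finite set of finite predictions that contains, for every $a\in\Gamma$, some $\gamma\le a+\varepsilon$. The next lemma is a form of the bounded approximation used in [KV03].

**Lemma 1.** *Every game has an $\varepsilon$-net $\Gamma(\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* For finite $\gamma$, the set $\{a\in\Gamma\mid\gamma(\omega)<a(\omega)+\varepsilon\text{ for all }\omega\}$ is open. These sets cover $\Gamma$ because finite predictions are dense. Take a finite subcover. □

### 2.2 Pools of Experts

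Let $\mathbb N=\{1,2,\ldots\}$. We write $|\boldsymbol x|$ for the length of a word and $z|n$ for the prefix of length $n$ of a sequence $z$.

A *strategy* is a function $\mathcal E:\Omega^*\to\Gamma$. Its loss is
$$\mathrm{Loss}_{\mathcal E}(\omega_1\ldots\omega_n)=\sum_{t=1}^n\mathcal E(\omega_1\ldots\omega_{t-1})(\omega_t).$$
A *pool* is a set of strategies, which are called *experts*. The learner's strategy $\mathfrak M$ may depend on the pool, and no computability is required. Define the *regret* and the *regret rate* by
$$R_{\mathfrak M,\mathcal E}(\boldsymbol x)=\mathrm{Loss}_{\mathfrak M}(\boldsymbol x)-\mathrm{Loss}_{\mathcal E}(\boldsymbol x),\qquad r(\mathfrak M,\mathcal E)=\sup_{\boldsymbol\omega\in\Omega^{\mathbb N}}\limsup_{n\to\infty}\frac{R_{\mathfrak M,\mathcal E}(\boldsymbol\omega|n)}{n}.$$
The regret is $-\infty$ whenever the expert's loss is infinite. Repeating a prediction that attains $\rho$ in (1) gives $r(\mathfrak M,\mathcal E)\le\rho$ for every $\mathcal E$.

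We say that $\mathfrak M$ *merges* a pool $\mathcal P$ if $r(\mathfrak M,\mathcal E)\le0$ for all $\mathcal E\in\mathcal P$. This is Hannan consistency with respect to each expert.

We say that $\mathfrak M$ merges $\mathcal P$ *with regret $o(n)$* if for each $\mathcal E\in\mathcal P$ there is a real function $f(n)=o(n)$ such that $R_{\mathfrak M,\mathcal E}(\boldsymbol x)\le f(|\boldsymbol x|)$ for all $\boldsymbol x$. This stronger property is the weak mixability requirement of [KV03], with $f$ allowed to depend on the expert. Merging *with regret $O(g(n))$* is defined in the same way.

### 2.3 The Result for Countable Pools

We need the guarantees of the AA and the WAA in the following form. The proof is included because the bound on losses varies with time.

**Proposition 1** ([Vov90, KV03, Vov06]). *Let countably many experts $\mathcal E_i$ have weights $q_i>0$ with $\sum_iq_i\le1$. Suppose that all their predictions on trial $t$ are bounded by $L_t<+\infty$.*

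*(i) If the game is mixable with parameter $\eta$, some $\mathfrak M$ satisfies $R_{\mathfrak M,\mathcal E_i}(\boldsymbol x)\le\eta^{-1}\ln(1/q_i)$ for all $i$ and $\boldsymbol x$.*

*(ii) If the game is convex, some $\mathfrak M$ satisfies, for all $i$, $n$ and $\boldsymbol x\in\Omega^n$,*
$$R_{\mathfrak M,\mathcal E_i}(\boldsymbol x)\le\sqrt n\,\ln\frac1{q_i}+\sum_{t=1}^n\frac{L_t^2}{\sqrt t}.$$

*Proof.* We may assume that $\sum_iq_i=1$. Let $\gamma^i_t$ be the prediction of $\mathcal E_i$ on trial $t$, and let $l^i_t$ be its loss after $t$ trials. Put
$$\Phi_t(\eta)=-\eta^{-1}\ln\sum_iq_ie^{-\eta l^i_t}.$$
Then $\Phi_0=0$ and $\Phi_n(\eta)\le l_n^i+\eta^{-1}\ln(1/q_i)$. By the power mean inequality, $\Phi_t$ is non-increasing in $\eta$. On trial $t$ use probabilities $p_i$ proportional to $q_ie^{-\eta_tl^i_{t-1}}$. Countable mixtures are permitted below because $S$ is closed.

For (i), take $\eta_t=\eta$ and output $\gamma_t$ with $e^{-\eta\gamma_t}\ge\sum_ip_ie^{-\eta\gamma^i_t}$. Then $\gamma_t(\omega_t)\le\Phi_t(\eta)-\Phi_{t-1}(\eta)$, and we sum over $t$.

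For (ii), take $\eta_t=1/\sqrt t$ and output $\gamma_t\le\sum_ip_i\gamma^i_t$. The inequalities $e^{-u}\le1-u+u^2$ for $u\ge0$ and $\ln v\le v-1$ give
$$\gamma_t(\omega_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_tL_t^2.$$
Sum over $t$, using $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$ for $t\ge2$. □

## 3 The Merging Number

A *cover* of a set $Z\subseteq\{0,1\}^{\mathbb N}$ is a sequence of sets $T_n\subseteq\{0,1\}^n$ such that every $z\in Z$ satisfies $z|n\in T_n$ for all but finitely many $n$. The cover has *width* $h$ if $|T_n|\le h(n)$ for all large $n$. By emptying finitely many $T_n$, we may assume that this bound holds for all $n$.

Call $Z$ *sparse* if it has a cover of width $n^c$ for some $c$. The *merging number* $\mathfrak w$ is the least cardinality of a set that is not sparse. Countable sets are sparse and $\{0,1\}^{\mathbb N}$ is not, so $\aleph_1\le\mathfrak w\le2^{\aleph_0}$.

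We can now state the main result.

**Theorem 1.** *For every non-trivial convex game and every cardinal $\kappa$, all pools of at most $\kappa$ experts can be merged if and only if $\kappa<\mathfrak w$. The same equivalence holds for merging with regret $o(n)$.*

The remaining games are easy to describe. In a trivial game every pool can be merged. In a non-convex game some pool of two experts cannot [KV03, KV08]. Indeed, some convex combination $s$ of two finite predictions lies outside $S$, and so does $s+\delta$ for a small $\delta>0$. Every $\gamma_t$ can then be answered by an outcome with $\gamma_t(\omega_t)>s(\omega_t)+\delta$. This forces a regret rate of at least $\delta$ against one of the two constant experts.

**Corollary 1.** *If ZFC is consistent, then $\mathrm{ZFC}+(2^{\aleph_0}=\aleph_2)$ has a model where every pool of $\aleph_1$ experts can be merged with regret $o(n)$ in every convex game. It also has a model where every non-trivial convex game has a pool of $\aleph_1$ experts that cannot be merged.*

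Our second theorem concerns individual pools. Strategies form the compact metrizable space $\Gamma^{\Omega^*}$. A non-empty pool is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. All non-empty Borel pools are analytic [Kec95].

The *generalized entropy* of a distribution $p$ on $\Omega$ is $H(p)=\inf p\cdot\gamma$, where $\gamma$ ranges over finite predictions. For a probability measure $\mu$ on $\Omega^{\mathbb N}$, put
$$H_\mu(\omega_1\ldots\omega_n)=\sum_{t=1}^nH\bigl(\mu(\,\cdot\mid\omega_1\ldots\omega_{t-1})\bigr).$$
This quantity is defined $\mu$-almost surely.

**Theorem 2.** *An analytic pool $\mathcal P$ in a convex game can be merged if and only if, for every probability measure $\mu$ on $\Omega^{\mathbb N}$, $\mu$-almost every $\boldsymbol\omega$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathrm{Loss}_{\mathcal E}(\boldsymbol\omega|n)-H_\mu(\boldsymbol\omega|n)}{n}\ge0\quad\text{for all }\mathcal E\in\mathcal P.\tag{2}$$

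For a single expert, the inequality in (2) always holds almost surely. The condition asks for one exceptional null set that serves the whole pool.

## 4 Proof: "Only If" Part

We show that $\mathfrak w$ experts can be as hard to compete with as all strategies together.

**Theorem 3.** *Every convex game has a pool $\mathcal P$ of at most $\mathfrak w$ experts such that $\sup_{\mathcal E\in\mathcal P}r(\mathfrak M,\mathcal E)\ge\rho$ for every strategy $\mathfrak M$.*

Each expert will hold an infinite binary sequence in encoded form. It treats recent outcomes as the address of a symbol in the code and bets that the next outcomes will spell this symbol. A learner that competes with the expert must narrow down the symbols at all addresses. This yields a short list of candidates for an exponentially long prefix of the sequence.

Fix $\varepsilon>0$ and a net $\Gamma(\varepsilon)$, and let $L\ge1$ bound the coordinates of its elements.

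### 4.1 Easy Continuations

By (1), the convex set $S\cap\mathbb R^\Omega$ does not meet the open convex set $\{s\mid s(\omega)<b(\omega)+\rho\text{ for all }\omega\}$. A hyperplane separating them has a non-negative normal. After normalizing it we obtain a distribution $p$ on $\Omega$ such that
$$p\cdot(\gamma-b)\ge\rho\quad\text{for all finite predictions }\gamma.\tag{3}$$

Take a strategy $\mathfrak M$ and a history $\boldsymbol x$. Let $A(\boldsymbol x,n)$ consist of the words $\boldsymbol u\in\Omega^n$ such that, when $\boldsymbol x$ is followed by $\boldsymbol u$, the loss of $\mathfrak M$ on the last $n$ trials is at most $\sum_{t=1}^nb(u_t)+(\rho-2\varepsilon)n$.

**Lemma 2.** *If $n\ge8L^2/\varepsilon^2$, then $p^n(A(\boldsymbol x,n))\le1/8$.*

*Proof.* Draw $\boldsymbol u$ from the product distribution $p^n$. Let $\gamma_t$ be the prediction of $\mathfrak M$ before $u_t$, and round it to $\gamma'_t\in\Gamma(\varepsilon)$ with $\gamma_t'\le\gamma_t+\varepsilon$. The variables $\xi_t=\gamma'_t(u_t)-b(u_t)$ lie in $[0,L]$, and by (3) their conditional means are at least $\rho$. On $A(\boldsymbol x,n)$ we have $\sum_t\xi_t\le(\rho-\varepsilon)n$. The sum of the conditionally centred variables has variance at most $nL^2$. Chebyshev's inequality therefore bounds the probability by $L^2/(\varepsilon^2n)$. □

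### 4.2 A Code

**Lemma 3.** *Let $U$ be a finite set with a distribution $\nu$, and let $I$ be a set of $D\ge1$ elements. There is a map $c:\{0,1\}^D\times I\to U$ with the following property. For any sets $A_i\subseteq U$ with $\nu(A_i)\le1/8$, fewer than $|U|$ words $y$ satisfy $c(y,i)\in A_i$ for all $i\in I$.*

*Proof.* Put $Q=|U|$ and draw all values of $c$ independently from $\nu$. There are at most $2^{QD}$ systems $(A_i)$ and at most $2^{QD}$ sets of $Q$ words. A given set of $Q$ words fits a given system with probability at most $8^{-QD}$. The property therefore fails with probability at most $2^{-QD}<1$. □

### 4.3 The Experts

Take an integer $K\ge2$ with $K\ge8L^2/\varepsilon^2$ and $(L+\rho)/(K-1)\le\varepsilon$. Divide the trials into consecutive blocks of lengths $n_k=K^k$, $k=1,2,\ldots$. Put $t_0=0$ and $t_k=n_1+\dots+n_k$. Then $t_k\le n_{k+1}/(K-1)$, so
$$(L+\rho)t_k\le\varepsilon n_{k+1}.\tag{4}$$

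Let $D_k=m^{n_k}$. Let $c_k$ be given by Lemma 3 for $I=\Omega^{n_k}$, $U=\Omega^{n_{k+1}}$ and $\nu=p^{n_{k+1}}$. For each outcome $\omega$ choose $a_\omega\in\Gamma(\varepsilon)$ with $a_\omega(\omega)\le b(\omega)+\varepsilon$.

For $z\in\{0,1\}^{\mathbb N}$, the expert $\mathcal E_z$ works as follows.

(1) `output a fixed element of` $\Gamma(\varepsilon)$ `throughout block 1`
(2) `FOR` $k=1,2,\ldots$
(3) $\quad\boldsymbol v:=$ `the word formed by the outcomes in block` $k$
(4) $\quad\boldsymbol u:=c_k(z|D_k,\boldsymbol v)$
(5) $\quad$`output` $a_{u_1},a_{u_2},\ldots$ `on the successive trials of block` $k+1$
(6) `END FOR`

*Proof of Theorem 3.* Let $Z$ be a set of cardinality $\mathfrak w$ that is not sparse, and let $\mathfrak M$ be any strategy. Let $Y_k$ consist of the words $y\in\{0,1\}^{D_k}$ for which some $\boldsymbol x\in\Omega^{t_{k-1}}$ satisfies
$$c_k(y,\boldsymbol v)\in A(\boldsymbol x\boldsymbol v,n_{k+1})\quad\text{for all }\boldsymbol v\in\Omega^{n_k}.$$
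By Lemmas 2 and 3, each $\boldsymbol x$ contributes fewer than $m^{n_{k+1}}$ words. Hence, for $k\ge2$,
$$|Y_k|\le m^{t_{k-1}+n_{k+1}}\le m^{2n_{k+1}}=D_{k-1}^{2K^2}.$$
For $D_{k-1}<n\le D_k$, let $T_n$ consist of the prefixes of length $n$ of the words in $Y_k$. Then $|T_n|\le n^{2K^2}$, so $(T_n)$ cannot be a cover of $Z$. Thus some $z\in Z$ satisfies $z|D_k\notin Y_k$ for infinitely many $k$.

Take such a $k$ and any $\boldsymbol x\in\Omega^{t_{k-1}}$. There is $\boldsymbol v\in\Omega^{n_k}$ such that $\boldsymbol u=c_k(z|D_k,\boldsymbol v)$ lies outside $A(\boldsymbol x\boldsymbol v,n_{k+1})$. Losses are non-negative, so
$$\begin{aligned}\mathrm{Loss}_{\mathfrak M}(\boldsymbol{xvu})&\ge\textstyle\sum_tb(u_t)+(\rho-2\varepsilon)n_{k+1},\\ \mathrm{Loss}_{\mathcal E_z}(\boldsymbol{xvu})&\le Lt_k+\textstyle\sum_tb(u_t)+\varepsilon n_{k+1}.\end{aligned}$$
Together with (4), this gives
$$R_{\mathfrak M,\mathcal E_z}(\boldsymbol{xvu})\ge\rho t_{k+1}-3\varepsilon n_{k+1}-(L+\rho)t_k\ge(\rho-4\varepsilon)t_{k+1}.$$

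Any finite word can be padded to length $t_{k-1}$ for one of these $k$. So every finite word has a proper extension on which the average regret is at least $\rho-4\varepsilon$. Extending repeatedly, we obtain an infinite sequence showing that $r(\mathfrak M,\mathcal E_z)\ge\rho-4\varepsilon$.

Finally, let $\mathcal P$ be the union of the pools $\{\mathcal E_z\mid z\in Z\}$ constructed for $\varepsilon=1,1/2,1/3,\ldots$. It does not depend on $\mathfrak M$ and has at most $\mathfrak w$ elements. □

## 5 Proof: "If" Part

An *order* is a non-decreasing unbounded function from $\mathbb N$ to $\mathbb N$. The iterated logarithms, defined by $\log^{(0)}n=n$ and $\log^{(j+1)}n=\lceil\log_2(1+\log^{(j)}n)\rceil$, are orders.

**Theorem 4.** *Let $\mathcal P$ be a pool of fewer than $\mathfrak w$ experts in a convex game. Then $\mathcal P$ can be merged with regret $o(n)$. For every $j$, it can be merged with regret $O(\sqrt n\,\log^{(j)}n)$ if the game is bounded, and with regret $O(\log^{(j)}n)$ if the game is mixable.*

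### 5.1 Narrowing a Cover

The behaviour of a strategy on $n$ trials takes exponentially many bits to describe. A cover of polynomial width would leave exponentially many candidates, which is too many. We therefore apply the definition of $\mathfrak w$ repeatedly.

**Lemma 4.** *If $|Z|<\mathfrak w$, then $Z$ has a cover of width $\log^{(j)}$ for every $j$.*

*Proof.* Suppose that $Z$ has a cover $(T_n)$ whose width is an order $h$. We construct a cover of width $\lceil\log_2(1+h(n))\rceil^c$ for some $c$.

For $k$ with $2^k>h(1)$, let $n_k$ be the largest $n$ with $h(n)<2^k$. Give the elements of $T_{n_k}$ distinct $k$-bit labels. For $z\in Z$, let $\hat z$ be the concatenation, over $k=1,2,\ldots$, of the labels of $z|n_k$. Where there is no such label, use $k$ zeros.

The set $\{\hat z\mid z\in Z\}$ has fewer than $\mathfrak w$ elements, so it has a cover $(\hat T_n)$ of polynomial width. Let $Y_k$ consist of the elements of $T_{n_k}$ whose labels occur as the last $k$ bits of a word in $\hat T_{k(k+1)/2}$. There is $c$ such that $|Y_k|\le k^c$ for large $k$. Moreover, each $z\in Z$ satisfies $z|n_k\in Y_k$ for all large $k$.

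Given $n$, put $k=\lceil\log_2(1+h(n))\rceil$. Then $n\le n_k$, and the prefixes of length $n$ of the words in $Y_k$ form the required cover.

The set $Z$ itself is sparse. By induction it has, for each $j$, a cover of width $(\log^{(j)}n)^{c_j}$ for some integer $c_j$. It remains to note that $(\log^{(j+1)}n)^{c_{j+1}}\le\log^{(j)}n$ for large $n$. □

### 5.2 Rounding the Predictions

**Lemma 5.** *In each of the following cases there are $\varepsilon_t$-nets $\Gamma_t$, $t\in\mathbb N$, whose sizes are bounded by a polynomial in $t$ and whose elements are bounded by $L_t<+\infty$:*

*(a) in any game, with $\varepsilon_t\to0$ and $L_t=O(t^{1/8})$;*

*(b) in a bounded game, with $\varepsilon_t=O(t^{-2})$ and $L_t=O(1)$;*

*(c) in a mixable game, with $\varepsilon_t=O(t^{-2})$.*

*Proof.* For (a), take $\Gamma_t=\Gamma(1/i_t)$, where $i_t\to\infty$ sufficiently slowly.

For (b), cut a cube containing $\Gamma$ into cells of side $t^{-2}$. Choose one prediction from each cell that meets $\Gamma$.

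For (c), fix a finite prediction $a_0$ and put $\alpha=(t+1)^{-2}$. For every $a\in\Gamma$, mixability provides $\gamma\in\Gamma$ with
$$e^{-\eta\gamma}\ge(1-\alpha)e^{-\eta a}+\alpha e^{-\eta a_0}.$$
Hence $\gamma\le a-\eta^{-1}\ln(1-\alpha)$ and $\gamma\le a_0+\eta^{-1}\ln(1/\alpha)$. All these $\gamma$ lie in a cube of side $O(\ln(t+1))$. Apply the construction of (b) to this cube. □

### 5.3 The Merging Strategy

**Lemma 6.** *Let $g$ be an order and $\mathcal P$ a pool in a convex game. Suppose that every set of at most $|\mathcal P|$ binary sequences has a cover of width $g(\log^{(2)}n)$. Then $\mathcal P$ can be merged*

*(a) with regret $o(n)$, provided $g(n)\le n$;*

*(b) with regret $O(\sqrt n\,g(n))$, provided the game is bounded;*

*(c) with regret $O(g(n))$, provided the game is mixable.*

*Proof.* Take the nets from the corresponding case of Lemma 5. Call a strategy *rounded* if its prediction on each trial $t$ belongs to $\Gamma_t$. Replace each $\mathcal E\in\mathcal P$ by a rounded strategy $\mathcal E'$ that loses at most $\varepsilon_t$ more on trial $t$.

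Encode $\mathcal E'$ as a binary sequence by listing its predictions after all histories, in order of length. Use $\lceil\log_2(1+|\Gamma_t|)\rceil$ bits for each prediction on trial $t$. The first $n$ trials occupy $B(n)=2^{O(n)}$ bits, where $B(n)\ge n$ does not depend on the expert. In particular, $\log^{(2)}B(n)\le n$ for large $n$.

Apply the assumption to the set of these codes. Decoding $T_{B(n)}$ gives a list $\mathcal L_n$ of at most $g(n)$ rounded strategies. Here invalid words are discarded, each strategy is extended arbitrarily within the nets beyond trial $n$, and finitely many lists may be taken empty. For each $\mathcal E\in\mathcal P$ and all large $n$, some member of $\mathcal L_n$ agrees with $\mathcal E'$ on the first $n$ trials, whatever the outcomes.

For each value $k$ of $g$, let $n_k$ be the largest $n$ with $g(n)=k$. Give each member of $\mathcal L_{n_k}$ the weight $1/(2k^3)$. The total weight is at most $\sum_k1/(2k^2)<1$. Let $\mathfrak M$ be given by Proposition 1 for this countable pool. We use part (ii) in cases (a) and (b), and part (i) in case (c).

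Fix $\mathcal E\in\mathcal P$, take a large $n$, and put $k=g(n)$. Since $n_k\ge n$, a strategy of weight $1/(2k^3)$ agrees with $\mathcal E'$ on the first $n$ trials. In cases (a) and (b), the regret against $\mathcal E$ on $\Omega^n$ is therefore at most
$$\sqrt n\,\ln\bigl(2g(n)^3\bigr)+\sum_{t=1}^n\frac{L_t^2}{\sqrt t}+\sum_{t=1}^n\varepsilon_t.$$
In case (c) it is at most $\eta^{-1}\ln(2g(n)^3)+O(1)$. These bounds have the required orders. The remaining values of $n$ are harmless because all losses of $\mathfrak M$ are finite. □

By Lemma 4, the assumption of Lemma 6 holds for $g=\log^{(j)}$ whenever $|\mathcal P|<\mathfrak w$. This proves Theorem 4. Together with Theorem 3, it also proves Theorem 1.

## 6 Proof: Independence

### 6.1 Bounds on the Merging Number

Equip $\{0,1\}^{\mathbb N}$ with the uniform measure. Let $\mathrm{add}(\mathrm{null})$ be the least number of null sets whose union is not null. Let $\mathrm{non}(\mathrm{null})$ and $\mathrm{non}(\mathrm{meagre})$ be the least sizes of a non-null and a non-meagre set. We use three classical facts; see [Bla10].

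- If $F\subseteq\mathbb N^{\mathbb N}$ and $|F|<\mathrm{add}(\mathrm{null})$, there are sets $V_k$ with $|V_k|\le k$ such that every $f\in F$ satisfies $f(k)\in V_k$ for all large $k$ [Bar84].
- Martin's axiom implies $\mathrm{add}(\mathrm{null})=2^{\aleph_0}$. If ZFC is consistent, so is ZFC with Martin's axiom and $2^{\aleph_0}=\aleph_2$.
- Adding $\aleph_2$ Cohen reals to a model of the generalized continuum hypothesis gives $\mathrm{non}(\mathrm{meagre})=\aleph_1$ and $2^{\aleph_0}=\aleph_2$.

**Lemma 7.** *If $|Z|<\mathrm{add}(\mathrm{null})$, then $Z$ has a cover of width $h$ for every order $h$. Moreover,*
$$\mathrm{add}(\mathrm{null})\le\mathfrak w\le\min\{\mathrm{non}(\mathrm{null}),\mathrm{non}(\mathrm{meagre})\}.$$

*Proof.* For each value $k$ of $h$, let $n_k$ be the largest $n$ with $h(n)=k$. Number the finite words and apply the first fact to the functions $k\mapsto z|n_k$, $z\in Z$, defined arbitrarily at other $k$. Let $T_n$ consist of the prefixes of length $n$ of words in $V_{h(n)}$. This is a cover of width $h$, and the choice $h(n)=n$ gives the lower bound.

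A sparse set is contained in the union, over $k$, of the closed sets $\{z\mid z|n\in T_n\text{ for all }n\ge k\}$. Each has measure at most $\lim_nn^c2^{-n}=0$ and is therefore nowhere dense. So sparse sets are null and meagre. □

Thus $\mathfrak w=\aleph_2$ under Martin's axiom with $2^{\aleph_0}=\aleph_2$, while $\mathfrak w=\aleph_1$ in the Cohen model. Corollary 1 now follows from Theorem 1.

### 6.2 The Limiting Rates

Independence sets in immediately above the rates known for countable pools.

**Theorem 5.** *(i) Let $g$ be any order. Every pool of fewer than $\mathrm{add}(\mathrm{null})$ experts can be merged with regret $O(\sqrt n\,g(n))$ in a bounded convex game, and with regret $O(g(n))$ in a mixable game.*

*(ii) The binary absolute-loss game has a pool of $\aleph_1$ experts that cannot be merged with regret $O(\sqrt n)$.*

*(iii) Every non-trivial game has a pool of $\aleph_1$ experts that cannot be merged with regret $O(1)$.*

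*Proof.* Part (i) follows from Lemmas 6 and 7.

(ii) Take $\aleph_1$ real numbers $\theta$ that, together with $1$, are linearly independent over $\mathbb Q$. Let $e_\theta(t)$ be $1$ if the fractional part of $t\theta$ is at least $1/2$, and $-1$ otherwise. Expert $\theta$ predicts the bit $(1+e_\theta(t))/2$ on trial $t$.

If the pool can be merged with regret $O(\sqrt n)$, then infinitely many experts share a bound $C\sqrt n$. Choose $N$ of them, $\theta_1,\ldots,\theta_N$, and let the outcomes be fair coin tosses. The learner's expected loss is $n/2$. The loss of expert $\theta_i$ is $n/2-X_i\sqrt n/2$, where
$$X_i=n^{-1/2}\sum_{t=1}^n(2\omega_t-1)e_{\theta_i}(t).$$
Hence $\mathbf E\max_iX_i\le2C$.

By Weyl's equidistribution theorem, the covariance matrix of $(X_1,\ldots,X_N)$ tends to the identity. By the central limit theorem and the boundedness of second moments, $\mathbf E\max_iX_i$ tends to the expected maximum of $N$ independent standard normal variables. This exceeds $2C$ for large $N$, a contradiction.

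(iii) Below every prediction there is a minimal one: maximize $\sum_\omega e^{-\gamma(\omega)}$ over the predictions below it. A non-trivial game therefore has two distinct minimal predictions $a_0$ and $a_1$. Each has a finite coordinate, because finite predictions exist. We use two properties.

- For every $\gamma$ and every $i$ there is $\omega$ with $a_i(\omega)<+\infty$ and $\gamma(\omega)\ge a_i(\omega)$. Otherwise $a_i$ would not be minimal.
- There is $\delta>0$ such that for every $\gamma$ there are $i$ and $\omega$ with $\gamma(\omega)>a_i(\omega)+\delta$. Indeed, $\min(a_0,a_1)\notin S$ by minimality, and $S$ is closed.

Take $\aleph_1$ binary sequences $z$, and let expert $z$ output $a_{z_t}$ on trial $t$. If this pool can be merged with regret $O(1)$, an uncountable set $Z$ of these sequences shares a regret bound $C$. Call a word *rich* if it is a prefix of uncountably many elements of $Z$.

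We grow a rich word and the outcome sequence together. If both one-bit extensions are rich, we choose the bit and the outcome by the second property. Otherwise we take the rich extension and choose the outcome by the first property. The regret against the experts extending the current word never decreases, and in the former case it increases by at least $\delta$.

The former case occurs infinitely often. If it did not, then from some point on each step would discard only countably many elements of $Z$, and at most one element would survive all steps. The word at that point would not be rich. So the regret eventually exceeds $C$, a contradiction. □

## 7 Proof: Analytic Pools

We prove Theorem 2. By the strong law we mean the strong law of large numbers for bounded martingale differences.

### 7.1 Necessity

Let $\mathfrak M$ merge $\mathcal P$, and fix $\mu$. Round the predictions of $\mathfrak M$ to an $\varepsilon$-net. The rounded losses are bounded, and their conditional expectations are at least the corresponding terms of $H_\mu$. The strong law gives, almost surely,
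$$\liminf_{n\to\infty}\frac{\mathrm{Loss}_{\mathfrak M}(\boldsymbol\omega|n)-H_\mu(\boldsymbol\omega|n)}n\ge-\varepsilon.$$
Intersect these events over $\varepsilon=1/i$, $i\in\mathbb N$. On the intersection, (2) holds because $r(\mathfrak M,\mathcal E)\le0$ for all $\mathcal E\in\mathcal P$.

### 7.2 An Auxiliary Game

We use the determinacy of Blackwell games.

**Proposition 2** ([Mar98]). *Let two players move simultaneously in infinitely many rounds, choosing from finite sets and seeing all earlier moves. Let $B$ be a Borel set of plays. Then*
$$\inf_\sigma\sup_\tau\Pr\nolimits_{\sigma,\tau}(B)=\sup_\tau\inf_\sigma\Pr\nolimits_{\sigma,\tau}(B),$$
*where $\sigma$ and $\tau$ range over the randomized (behavioural) strategies of the two players.*

Assume that the condition of Theorem 2 holds. We let the opponent disclose the identity of an expert, but very slowly.

Let $W$ be the Borel set of binary sequences with infinitely many ones, whose positions satisfy $d_{k+1}>2d_k$. The map $s\mapsto(d_{k+1}-2d_k)_{k\ge1}$ takes $W$ continuously onto $\mathbb N^{\mathbb N}$. Hence $\mathcal P=\{\mathcal E_s\mid s\in W\}$ for a continuous map $s\mapsto\mathcal E_s$.

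Fix $\varepsilon>0$ and a bound $L(\varepsilon)\ge1$ on the elements of $\Gamma(\varepsilon)$. In round $t$, Learner chooses $\gamma_t\in\Gamma(\varepsilon)$, and Nature simultaneously chooses $(\omega_t,s_t)\in\Omega\times\{0,1\}$. Nature wins if $s\in W$ and
$$\limsup_{n\to\infty}\frac1n\Bigl(\sum_{t=1}^n\gamma_t(\omega_t)-\mathrm{Loss}_{\mathcal E_s}(\boldsymbol\omega|n)\Bigr)>\varepsilon.\tag{5}$$
This is a Borel condition.

**Lemma 8.** *Against every randomized strategy of Nature, Learner has a strategy that loses with probability zero.*

*Proof.* Let Learner choose $\gamma_t\in\Gamma(\varepsilon)$ to minimize the expected loss given all earlier moves. Let $\mu$ be the resulting distribution of $\boldsymbol\omega$. Let $\tilde\gamma_t\in\Gamma(\varepsilon)$ minimize the expected loss under $\mu(\,\cdot\mid\omega_1\ldots\omega_{t-1})$. This second minimum exceeds the corresponding term of $H_\mu$ by at most $\varepsilon$.

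Given all earlier moves, the expected loss of $\gamma_t$ is at most that of $\tilde\gamma_t$. Apply the strong law first with respect to all moves and then with respect to the outcomes alone. Almost surely,
$$\sum_{t=1}^n\gamma_t(\omega_t)\le\sum_{t=1}^n\tilde\gamma_t(\omega_t)+o(n)\le H_\mu(\boldsymbol\omega|n)+\varepsilon n+o(n).$$
Almost surely (2) also holds, for all experts simultaneously. These two facts exclude (5). □

### 7.3 Sufficiency

By Lemma 8 and Proposition 2, Learner has a randomized strategy $\sigma$ that loses with probability at most $\varepsilon/L(\varepsilon)$ against every fixed pair $(\boldsymbol\omega,s)$.

For any binary sequence $s$, define a prediction strategy $\mathfrak M_{\varepsilon,s}$ as follows. On trial $t$ it computes the expectation of $\gamma_t$ when $\sigma$ plays against the moves $(\omega_1,s_1),\ldots,(\omega_{t-1},s_{t-1})$. By convexity this vector is a superprediction, and $\mathfrak M_{\varepsilon,s}$ outputs a prediction below it, chosen by a fixed rule. Its first $n$ predictions depend on $s$ only through $s|n$.

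For $s\in W$, the averages in (5) are at most $L(\varepsilon)$. The reverse Fatou lemma therefore gives
$$r(\mathfrak M_{\varepsilon,s},\mathcal E_s)\le\varepsilon+L(\varepsilon)\cdot\frac{\varepsilon}{L(\varepsilon)}=2\varepsilon.\tag{6}$$

Fix one finite prediction, and let $\mathfrak M_{\varepsilon,s}$ output it instead on the finitely many trials with $t^{1/8}<L(\varepsilon)$. This preserves (6). All these strategies now have a common bound $L_t=O(t^{1/8})$.

It remains to remove the dependence on $s$. Consider the countable pool of strategies $\mathfrak M_{1/i,s}$, where $i\in\mathbb N$ and $s$ has finitely many ones. If the ones are at positions $d_1,\ldots,d_l$, assign the weight
$$q=2^{-i-1}\prod_{k=1}^l\frac1{4d_k^2}.$$
The total weight is $\frac12\prod_{d\ge1}(1+1/(4d^2))<1$. Let $\mathfrak M$ be given by Proposition 1(ii).

Fix $i$ and $s\in W$. On the first $n$ trials, $\mathfrak M_{1/i,s}$ agrees with the member of the countable pool obtained by replacing all bits of $s$ after the $n$-th by zeros. At most $1+\log_2n$ ones remain, so its weight satisfies $\ln(1/q)=O(\ln^2n)$. The regret of $\mathfrak M$ against $\mathfrak M_{1/i,s}$ is thus at most $O(\sqrt n\ln^2n+n^{3/4})$.

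By (6), $r(\mathfrak M,\mathcal E_s)\le2/i$. Since $i$ and $s$ are arbitrary, $\mathfrak M$ merges $\mathcal P$. This completes the proof of Theorem 2.

## 8 Definability Issues

Corollary 1 quantifies over pools, but independence also occurs for a single explicitly defined pool. In the binary square-loss game, take all strategies that predict only $0$ or $1$ and belong to Gödel's constructible universe [Jec03].

If all sets are constructible, this pool cannot be merged. Every sequence is predicted perfectly by one of its members, while any learner can be made to lose at least $1/4$ per trial. However, the pool always has at most $\aleph_1$ elements. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, Theorem 5 shows that it can be merged with regret $O(g(n))$ for every order $g$, since the square-loss game is mixable.

Forcing cannot produce such an example among analytic pools. For an analytic pool, the statement "there is $\mathfrak M$ with $r(\mathfrak M,\mathcal E)\le0$ for all $\mathcal E\in\mathcal P$" is $\Sigma^1_2$ in codes of the game and the pool. By Shoenfield's absoluteness theorem [Jec03], its truth value is the same in all forcing extensions.
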